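# Deformation classes of the extended complementarity problem with the R_0-condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when two extended complementarity problems in $n\ge2$ variables can be deformed into each other without losing the R_0-condition. For concave homogeneous maps we give a complete invariant, a homotopy class of maps from $S^{n-2}$ to a simplicial complex built from the complementarity sets. This index also classifies R_0-matrices, provided that rows may be repeated. Arbitrary homogeneous deformations preserve only its suspension. The index vanishes exactly when finitely many added inequalities of a specified kind, called cuts, make the problem unsolvable. In three variables its vanishing is undecidable, and for strictly feasible matrices in general position the least number of cuts is a filling area, up to the number of rows.

**AMS subject classifications:** 90C33, 55Q05

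**Key words:** extended complementarity problem, R_0-condition, connected component, degree, suspension, filling area

## 1. Introduction

The extended linear complementarity problem of De Schutter and De Moor [4] asks for a point of a polyhedron at which each of several prescribed sets of inequalities contains an active one. The sets may overlap, and their number need not equal the number of variables. A nonlinear version appears in [5]. Following Oettli and Yen [14] and Fang and Huang [6], Hu [12] defined the R_0-condition for such problems with linear or positively homogeneous data. Hu proved that it makes the solution map upper semi-continuous, and that the converse holds when some right-hand side has a bounded solution set. This singles out a set $\mathcal M_0$ of matrices and a larger set $\mathcal H_0$ of homogeneous maps. We ask what their connected components are, and whether nonlinear deformations can join problems that linear ones cannot.

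For square problems there is a familiar invariant, the degree, whose nonvanishing guarantees a solution for every right-hand side. See [3, 9, 11] for the classical problem and [2, 17, 19] for vertical and horizontal problems. That degree is not available for general complementarity sets, and we know of no earlier classification for the extended problem.

To each R_0-map with concave components, and so to each R_0-matrix, we attach an index $\omega$. For $n\ge2$ we prove the following.

- The index is a complete invariant for deformations of concave R_0-maps, and every possible value occurs (Theorem 1). The same holds for matrices if rows may be repeated (Theorem 2). Repetition cannot be dropped (Example 2), and we do not classify the components for a fixed number of rows.
- The components of $\mathcal H_0$ detect only the suspension of $\omega$. Let $\kappa$ be the least size of a set meeting all the complementarity sets. The two classifications agree for $n\le2\kappa-4$, and this bound is sharp for each $\kappa\ge3$ (Theorem 3). Thus some linear problems are solvable for a reason that no deformation invariant of $\mathcal H_0$ can detect (Example 1).
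- A concave R_0-problem stays solvable under all cuts if and only if $\omega\ne0$ (Theorem 4). For strictly feasible matrices with three columns in general position, the number of cuts needed is a filling area, up to the number of rows (Theorem 5). Whether $\omega=0$ is undecidable for $n=3$ (Corollary 2).

The mechanism that produces solutions is known. Musin [13] proved that a homotopically nontrivial cover of a sphere cannot be extended over the ball without a common point, and Bludov [1] generalized this to balanced sets. The existence half of Theorem 4 is an argument of this kind. Franek and Krčál [8] characterized robust solvability of equations by an extension problem, and proved it undecidable for complexes of dimension four. In these works the covers or perturbations are unrestricted, and the obstruction is a map to a sphere. Here the obstruction is a map to an arbitrary finite complex, and we must show that linear data realize every class and every homotopy. We do this by means of the classical density of differences of concave functions. Theorem 5 uses constructions of Tutte and Maxwell.

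## 2. Extended complementarity problem and its index

Throughout, $n\ge2$ and $[p]=\{1,\dots,p\}$. A *pattern* is a family $\phi=\{\phi_j\}_{j=1}^m$ of nonempty subsets of $[p]$, not all equal to $[p]$. We write $e=(1,\dots,1)$, and $e^i$ for the unit vectors of $R^p$. Points of $R^n$ are sometimes written $x=(z,t)$ with $t\in R$. For $w\in R^p$ put
$$\mu(w)=\min_i w_i,\qquad \nu(w)=\max_j\min_{i\in\phi_j}w_i ,$$
so that $\mu\le\nu$, and let
$$K=\{w:\mu(w)=\nu(w)=0\},\qquad U=\{w:\mu(w)<\nu(w)\}.$$
The set $U$ is open and is invariant under positive scaling and under adding multiples of $e$. If $\mu(w)=0$, then $w\in U$ exactly when $w\notin K$.

For $T:R^n\to R^p$, the extended complementarity problem is
$$ENCP(T)\qquad\text{find } x\in R^n \text{ with } T(x)\in K.$$
That is, $T(x)\ge0$ and $\prod_{i\in\phi_j}T_i(x)=0$ for every $j$. Let $\mathcal H$ be the space of continuous maps $R^n\to R^p$ that are positively homogeneous of degree one, with the maximum norm on $S^{n-1}$. The choices $T(x)=H(x)-b$ and $T(x)=Mx-b$ give the problems $EHCP(H,b)$ and $ELCP(M,b)$.

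A map $H\in\mathcal H$ satisfies the *R_0-condition* if $H(S^{n-1})\cap K=\emptyset$. Let $\mathcal H_0$ be the set of these maps. Let $\mathcal C_0\subset\mathcal H_0$ consist of those with concave components, and $\mathcal M_0\subset\mathcal C_0$ of the linear ones. Each of the three sets is relatively open in a convex set, so its components are polygonally connected. A function is *polyhedral* if it is the minimum of finitely many linear forms, and a map is polyhedral if its components are.

**Remark 1.** *In [12] the component $H_i$ may have any degree $\rho_i>0$. Replacing $H_i$ and $b_i$ by their signed $1/\rho_i$-th powers changes no solution set and identifies that space homeomorphically with $\mathcal H$.*

**Definition 1.** *The complex $N$ of the pattern consists of the subsets of $[p]$ that are disjoint from at least one $\phi_j$.*

Every nonempty finite simplicial complex other than a simplex arises in this way: take for the $\phi_j$ the complements of its maximal faces. For $w\ge0$ we have
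$$w\notin K\iff\{i:w_i=0\}\in N.\tag{1}$$
For every $w$, the set $\sigma(w)=\{i:w_i<\nu(w)\}$ belongs to $N$. It is the support of
$$\theta(w)=(\nu(w)e-w)^+ .$$
Thus $\theta$ takes values in the cone $C=\{y\ge0:\operatorname{supp}y\in N\}$ over $N$.

**Lemma 1.** *The maps $\theta:U\to C\setminus\{0\}$ and $(\theta,\nu):R^p\setminus K\to(C\times R)\setminus\{0\}$ are homotopy equivalences. Hence $U\simeq N$, and $R^p\setminus K$ is homotopy equivalent to the suspension $\Sigma N$.*

**Proof.** The map $(y,t)\mapsto te-y$ is a right inverse of $(\theta,\nu):R^p\to C\times R$. The other composition sends $w$ to $\min(w,\nu(w)e)$. Both $\mu$ and $\nu$ are constant on the segment from $w$ to this point, so the straight-line homotopy preserves $U$ and $R^p\setminus K$. Finally, $\theta(w)\neq0$ exactly on $U$, and $(\theta,\nu)$ vanishes exactly on $K$. □

Let $H\in\mathcal C_0$ and $P_H=\{x:H(x)\ge0\}$. Concavity and homogeneity give
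$$H(x+y)\ge H(x)+H(y).\tag{2}$$
If $\pm x\in P_H$, then (2) forces $H(x)=0$, so $x=0$. Hence $P_H$ is a pointed closed convex cone.

We call $H$ *strictly feasible* if $H(u)>0$ for some $u$. In that case choose $A\in SO(n)$ with $H(A(0,1))>0$. By (2), each function $t\mapsto H_i(A(z,t))$ increases at a rate of at least $H_i(A(0,1))$. So $t\mapsto\mu(H(A(z,t)))$ has a unique zero $t(z)$, which depends continuously on $(H,A,z)$. The points $A(z,t(z))$ sweep out the boundary of $P_H$, and the R_0-condition gives a map
$$\partial H:S^{n-2}\to U,\qquad \partial H(z)=H(A(z,t(z))).$$
The admissible rotations $A$ form a bundle with fibre $SO(n-1)$ over the connected set $\{u\in S^{n-1}:H(u)>0\}$. Therefore the homotopy class of $\partial H$ does not depend on $A$.

**Definition 2.** *Let $\Pi$ be the set of free homotopy classes of maps $S^{n-2}\to U\simeq N$, with all null-homotopic maps identified to one element $0$. The index $\omega(H)\in\Pi$ of $H\in\mathcal C_0$ is the class of $\partial H$ if $H$ is strictly feasible, and is $0$ otherwise.*

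For $n=3$ and connected $N$, the set $\Pi$ is the set of conjugacy classes of $\pi_1(N)$.

We shall also change the number of rows. A surjective *labelling* $\lambda:[p']\to[p]$ defines the *split pattern* $\phi'_j=\lambda^{-1}(\phi_j)$ and the map
$$(\lambda_*w)_i=\min_{\lambda(l)=i}w_l ,$$
which preserves $\mu$ and $\nu$. This map has the section $v\mapsto v\circ\lambda$, and it is constant on the segment from $w$ to $(\lambda_*w)\circ\lambda$. So it gives homotopy equivalences $U'\to U$ and $R^{p'}\setminus K'\to R^p\setminus K$. A matrix $B$ is R_0 for $\phi'$ exactly when the polyhedral map $\lambda_*B$ is R_0 for $\phi$, and we identify their indices.

For the projection $[p]\times[k]\to[p]$, we denote the split pattern by $\phi^{[k]}$ and its set of R_0-matrices by $\mathcal M_0^{[k]}$. The matrix $M^{[k]}$ is $M$ with every row repeated $k$ times.

**Definition 3.** *A cut of type $i\in[p]$ for $EHCP(H,b)$ is an inequality $a\cdot x\ge\beta$ such that $a\cdot x>0$ on $P_H\setminus\{0\}$. Adding the cut means replacing $H_i(x)-b_i$ by $\min(H_i(x)-b_i,\ a\cdot x-\beta)$.*

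In the linear case a cut is a new row, placed in the same complementarity sets as row $i$. It removes only a bounded part of the feasible set, and it leaves the feasible cone of the homogeneous problem unchanged.

## 3. Main results

We first show that the index is a deformation invariant.

**Proposition 1.** *The index is locally constant on $\mathcal C_0$.*

**Proof.** Near a strictly feasible $H$ the same rotation $A$ can be used, and the map $\partial H$ varies continuously.

Suppose that $H$ is not strictly feasible. If $x\ne0$ and $H(x)\ge0$, then $\mu(H(x))=0$, so $H(x)\in U$. Thus $H(S^{n-1})$ misses the closed set $R^p_+\setminus U$. The same then holds for every $H'\in\mathcal C_0$ near $H$, so $H'$ maps $P_{H'}\setminus\{0\}$ into $U$. If $H'$ is strictly feasible, then $\partial H'$ factors through this convex set and is null-homotopic. In either case $\omega(H')=0$. □

The next lemma says that concavity is no restriction modulo $e$.

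**Lemma 2.** *Every continuous map from the unit sphere of a Euclidean space to $R^p$ is a uniform limit of maps $f-he$, where $f$ is a polyhedral map and $h$ is a polyhedral function.*

**Proof.** Differences of polyhedral functions form a vector lattice, because
$$\min(f_1-h_1,f_2-h_2)=\min(f_1+h_2,f_2+h_1)-(h_1+h_2).$$
This lattice contains the linear forms and their absolute values, so its members take arbitrary values at any two points of the sphere. It is dense by the lattice form of the Stone–Weierstrass theorem. Approximate the $i$-th component by $f_i'-h_i$, and put $h=\sum_i h_i$ and $f_i=f_i'+\sum_{l\ne i}h_l$. □

**Theorem 1.** *The index induces a bijection from the set of connected components of $\mathcal C_0$ onto $\Pi$.*

**Proof.** Call $G:R^{n-1}\to R^p$ *admissible* if it is concave and homogeneous and $G(S^{n-2})\subset U$. For concave homogeneous $G$ put
$$\hat G(z,t)=te+G(z).$$
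Then $\hat G\in\mathcal C_0$ exactly when $G$ is admissible. In that case $\partial\hat G=G-\mu(G)e$, so $\omega(\hat G)$ is the class of $G|_{S^{n-2}}$.

*Step 1: every strictly feasible $H\in\mathcal C_0$ is joined to some $\hat G$.* By composing with a path of rotations, we may assume that $H(0,1)>0$. Let $-G_i(z)$ be the unique zero of $H_i(z,\cdot)$. The epigraph of $-G_i$ is the convex cone $\{H_i\ge0\}$, so $G_i$ is concave and homogeneous. The functions $H_i$ and $t+G_i(z)$ have the same sign at every point. All maps on the segment from $H$ to $\hat G$ therefore have these signs, and the segment lies in $\mathcal C_0$.

*Step 2: every class occurs.* Approximate a given map $S^{n-2}\to U$ by $f-he$ as in Lemma 2, closely enough that the two are homotopic in $U$. Since $U$ is invariant under adding multiples of $e$, the map $f$ is admissible and lies in the same homotopy class.

*Step 3: homotopic admissible maps are joined through admissible maps.* Let $G$ and $G'$ be admissible and homotopic as maps $S^{n-2}\to U$. The maps into $U$ form an open subset of the Banach space $C(S^{n-2},R^p)$. So $G$ and $G'$ are joined by a polygonal path in this subset. By Lemma 2 we may take its vertices to be
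$$G,\quad f^1-h^1e,\quad\dots,\quad f^{r-1}-h^{r-1}e,\quad G'.$$
The polygonal path with vertices $G,f^1,\dots,f^{r-1},G'$ consists of concave maps. It differs pointwise from the first path by multiples of $e$, so it consists of admissible maps. Hence $\hat G$ and $\hat G'$ lie in one component of $\mathcal C_0$.

*Step 4: the maps of index zero form one component.* If $H$ is not strictly feasible, then $(1-s)H(x)-s|x|e$ has a negative coordinate for all $x\ne0$ and $0<s\le1$. So $H$ is joined to $-|x|e$ in $\mathcal C_0$.

Now let $H$ be strictly feasible with $\omega(H)=0$. By Lemma 1, every component of $U$ contains a point $-e^i$ with $\{i\}\in N$. By Steps 1 and 3, $H$ is joined to the map $H^0$ of the family
$$H^s(z,t)=te-(|z|+s|x|)e^i,\qquad 0\le s\le1,$$
for some such $i$. If $x\ne0$ and $H^s(x)\ge0$, then $t>0$, so only the $i$-th coordinate of $H^s(x)$ can vanish. By (1), $H^s\in\mathcal C_0$. Since $H^1$ is not strictly feasible, $H$ is joined to $-|x|e$ as well.

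The map on components is well defined by Proposition 1, surjective by Step 2, and injective by Steps 1, 3 and 4. □

Concave deformations can be carried out with matrices if there are enough rows.

**Theorem 2.** *Two matrices $M,M'\in\mathcal M_0$ have the same index if and only if, for some $k$, the matrices $M^{[k]}$ and $M'^{[k]}$ lie in the same component of $\mathcal M_0^{[k]}$. Every element of $\Pi$ is the index of a matrix in $\mathcal M_0^{[k]}$ for some $k$.*

**Proof.** A concave homogeneous function on $R^n$ is the minimum of a compact set of linear forms. Hence polyhedral maps are dense in $\mathcal C_0$. With Theorem 1 this proves the last statement. A path $B(s)$ in $\mathcal M_0^{[k]}$ gives the path $\lambda_*B(s)$ in $\mathcal C_0$, which proves the "if" part.

Suppose that $\omega(M)=\omega(M')$. By Theorem 1 and density, there is a polygonal path in $\mathcal C_0$ with polyhedral vertices $H^0=M,H^1,\dots,H^r=M'$. Write
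$$H^q_i(x)=\min_{l\in\Lambda_q}a^q_{i,l}\cdot x ,$$
where the sets $\Lambda_q$ are finite and $\Lambda_0,\Lambda_r$ are singletons. Identify $\Lambda_0\times\dots\times\Lambda_r$ with $[k]$. Let $B^q$ be the matrix whose row $(i,(l_0,\dots,l_r))$ is $a^q_{i,l_q}$. Since $l_q$ and $l_{q+1}$ vary independently,
$$\lambda_*\big((1-s)B^q+sB^{q+1}\big)=(1-s)H^q+sH^{q+1},\qquad 0\le s\le1.$$
So $B^0=M^{[k]},B^1,\dots,B^r=M'^{[k]}$ are the vertices of a polygonal path in $\mathcal M_0^{[k]}$. □

We now compare $\mathcal C_0$ with $\mathcal H_0$. For $H\in\mathcal H_0$, let $\chi(H)$ be the homotopy class of $H:S^{n-1}\to R^p\setminus K\simeq\Sigma N$. Let $\kappa$ be the least size of a subset of $[p]$ that meets every $\phi_j$.

**Theorem 3.**

(a) *The class $\chi$ induces a bijection from the components of $\mathcal H_0$ onto the homotopy classes of maps $S^{n-1}\to\Sigma N$. For $H\in\mathcal C_0$, the class $\chi(H)$ is the suspension of $\omega(H)$.*

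(b) *The map on components induced by $\mathcal C_0\subset\mathcal H_0$ is bijective if $n\le2\kappa-4$, and surjective if $n=2\kappa-3$.*

(c) *For every $\kappa\ge3$ there is a pattern for which this map is not injective when $n=2\kappa-3$, and not surjective when $n=2\kappa-2$.*

**Proof.** (a) Restriction to the sphere identifies $\mathcal H_0$ with the space of maps $S^{n-1}\to R^p\setminus K$, which gives the first statement. By the proof of Theorem 1, every component of $\mathcal C_0$ contains some $\hat G$, so it suffices to compute $\chi(\hat G)$. Consider the maps
$$(z,t)\mapsto\big(\theta(G(z)),\ t+s\,\nu(G(z))\big),\qquad 0\le s\le1 .$$
They vanish only at the origin. For $s=1$ we get $(\theta,\nu)\circ\hat G$. For $s=0$ we get, after normalization, the suspension of $\theta\circ G$.

(b) The complex $N$ contains every subset of $[p]$ with fewer than $\kappa$ elements, so it is $(\kappa-3)$-connected. Freudenthal's theorem [10, Corollary 4.24] states that, for an $(r-1)$-connected complex $X$, the suspension $\pi_i(X)\to\pi_{i+1}(\Sigma X)$ is bijective for $i<2r-1$ and surjective for $i=2r-1$. Apply it with $r=\kappa-2$ and $i=n-2$.

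Base points do not affect surjectivity. They do not affect injectivity when $\kappa\ge4$, since $N$ is then simply connected. In the remaining case $\kappa=3$, $n=2$, both sets have one element.

(c) Let $p=\kappa+1$ and let the $\phi_j$ be all two-element subsets of $[p]$. Then $N$ is the $(\kappa-2)$-skeleton of a $\kappa$-simplex, which is homotopy equivalent to a wedge of $\kappa$ spheres of dimension $\kappa-2$.

The Whitehead product of two different summands is a map $S^{2\kappa-5}\to N$ that is not null-homotopic but has null-homotopic suspension; see [10, Section 4.2]. The Whitehead product of two different summands of $\Sigma N$ is a map $S^{2\kappa-3}\to\Sigma N$ whose mapping cone has a nonzero cup product in positive degrees. So that map is not homotopic to a suspension. Now apply (a) and Theorem 1. □

The index also says exactly when solutions cannot be lost.

**Theorem 4.** *Let $H\in\mathcal C_0$ and $b\in R^p$. The following statements are equivalent.*

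(a) *$\omega(H)\ne0$.*

(b) *$EHCP(H,b)$ has a solution after any finite set of cuts, possibly empty, is added.*

(c) *$EHCP(H',b')$ has a solution for every $b'\in R^p$ and every $H'$ in the component of $H$ in $\mathcal C_0$.*

**Proof.** (a)⇒(b). After a rotation we may assume that $H(0,1)>0$. Let $T$ be the map obtained from $H-b$ by adding the cuts. For $0\le s\le1$, define $T^s$ by multiplying $b$ and the right-hand sides of all the cuts by $s$. Then $T^s(x)=sT(x/s)$ for $s>0$.

By Definition 3, the maps $T^0\le H$ have the same feasible cone, and the same vanishing coordinates at each of its nonzero points. This is then true of every map on the segment between them. So the segment lies in $\mathcal C_0$, and $\omega(T^0)=\omega(H)$.

We have $T^0(0,1)>0$ and $T^s(z,t+r)\ge T^s(z,t)+rT^0(0,1)$ for $r\ge0$. Hence $\mu(T^s(z,\cdot))$ has a unique zero $t_s(z)$, which is continuous in $(s,z)$. Put $w_s(z)=T^s(z,t_s(z))$.

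If $ENCP(T)$ had no solution, then $w_s(z)\in U$ for all $s>0$ and all $z$. Thus $\partial T^0=w_0|_{S^{n-2}}$ would be homotopic in $U$ to $w_1|_{S^{n-2}}$, which extends over $R^{n-1}$. This contradicts $\omega(T^0)\ne0$.

(a)⇒(c). This follows from Proposition 1 and the implication just proved.

(c)⇒(a). If $\omega(H)=0$, then the component of $H$ contains $H'(x)=-|x|e$, and $EHCP(H',e)$ is infeasible.

(b)⇒(a). Suppose that $\omega(H)=0$. If $P_H=\{0\}$, then two contradictory cuts make the problem unsolvable. Otherwise put
$$Q=P_H\cap S^{n-1},\qquad Z=\{x\in Q:\mu(H(x))=0\}.$$
There is a continuous map $g:Q\to U$ that equals $H$ on $Z$. Indeed, if $H$ is not strictly feasible, then $Z=Q$. If it is strictly feasible, then $Q$ is a ball with boundary $Z$, and $H|_Z$ is null-homotopic in $U$.

Let $\delta>0$ be the minimum of $\nu(g)-\mu(g)$ on $Q$. Extend $g$ to a continuous map $S^{n-1}\to R^p$. By Lemma 2 there are polyhedral $f$ and $h$ with $|f_i-h-g_i|<\delta/2$ on $Q$ for all $i$. For $x\in Q$ we claim that
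$$H_i(x)=0\ \text{ or }\ f_i(x)=\mu(f(x))\quad\Longrightarrow\quad i\in\sigma(g(x)).\tag{3}$$
In the first case $x\in Z$, so $g_i(x)=0<\nu(g(x))$. In the second case $g_i(x)<\mu(g(x))+\delta\le\nu(g(x))$.

Since $P_H$ is pointed, there is a linear form $\ell$ with $\ell+f_i>0$ on $Q$ for all $i$. For each $i$ and each of the linear forms $a$ whose minimum is $f_i$, add the cut $\ell(x)+a\cdot x\ge r$ of type $i$. The resulting map has components
$$T_i=\min(H_i-b_i,\ \ell+f_i-r).$$

Suppose that this problem has a solution $x^r$ for every $r=1,2,\dots$. Then $|x^r|\to\infty$. Pass to a subsequence along which $x^r/|x^r|\to\hat x\in Q$ and the set $I$ of vanishing coordinates of $T(x^r)$ is constant. For each $i\in I$ and each $r$, either $H_i(x^r)=b_i$ or $f_i(x^r)=\mu(f(x^r))$. Dividing by $|x^r|$ and passing to the limit, we obtain from (3) that $I\subset\sigma(g(\hat x))$. So $I\in N$, which contradicts (1). Hence for some $r$ the problem has no solution. □

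For square problems we obtain a converse to the usual degree argument. The classical problem with matrix $A$ is the case $M=\binom IA$, $\phi_j=\{j,n+j\}$.

**Corollary 1.** *Let $m=n\ge3$ and let the sets $\phi_j$ partition $[p]$. For $M\in\mathcal M_0$, let $\deg M$ be the degree of $x\mapsto(\min_{i\in\phi_j}(Mx)_i)_j$. Two R_0-matrices lie in one component after their rows are repeated often enough if and only if they have the same degree. For any $b$, finitely many cuts can make $ELCP(M,b)$ unsolvable if and only if $\deg M=0$.*

**Proof.** The pattern is a splitting of the pattern of singletons in $[n]$, for which $K=\{0\}$ and $N\cong S^{n-2}$. So $\chi(M)$ is determined by $\deg M$, and conversely. The suspension $\pi_{n-2}(S^{n-2})\to\pi_{n-1}(S^{n-1})$ is bijective. Apply Theorems 2, 3(a) and 4. □

In three variables the index can be read from the feasible cone.

**Proposition 2.** *Let $n=3$, and let $H\in\mathcal C_0$ be polyhedral and strictly feasible. Let $F_1,\dots,F_d$ be the two-dimensional faces of $P_H$, in the cyclic order in which $\partial H$ traverses them, and suppose that $H_{i_l}$ vanishes on $F_l$. Then $\omega(H)$ is represented by the closed edge path $i_1,\dots,i_d$ in $N$.*

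**Proof.** For $x\in F_l\setminus\{0\}$, the support of $\theta(H(x))$ contains $i_l$. Near the ray $F_l\cap F_{l+1}$ it contains both $i_l$ and $i_{l+1}$. Parametrize the edge path so that it moves from $i_l$ to $i_{l+1}$ only near that ray. Its support is then always contained in that of $\theta\circ\partial H$, so the straight-line homotopy between the two stays in $C\setminus\{0\}$. □

**Example 1.** Take the six two-element subsets of $[4]$ as the pattern, so that $N$ is the complete graph on four vertices. Let $M$ have the ten rows $(l,l^2,1)$, $l=1,\dots,10$, with the labels
$$1,\ 2,\ 3,\ 1,\ 4,\ 2,\ 1,\ 3,\ 2,\ 4,$$
and use the split pattern. A solution is then a feasible point at which rows with three different labels are active.

A nonzero $x$ annihilates at most two rows, so $M$ is R_0. The rows are the consecutive vertices of a convex decagon. By Proposition 2, the list of labels represents $\omega(M)$, up to direction. This closed path never backtracks, so $\omega(M)\ne0$. It runs through each edge equally often in both directions, so it is null-homologous. Since $\pi_2(\Sigma N)\cong H_1(N)$, we get $\chi(M)=0$.

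Thus $ELCP(M,b)$ is solvable for every $b$, and it remains so under all cuts and all deformations through R_0-matrices. Yet $M$ is joined in $\mathcal H_0$ to $-|x|e$, whose problem is infeasible for $b=e$.

The next example shows that the repetition of rows in Theorem 2 and Corollary 1 is necessary.

**Example 2.** Consider the classical problem with
$$A=\begin{pmatrix}1&-2&2\\2&-3&2\\2&-2&1\end{pmatrix}.$$
The six rows of $\binom IA$ are the consecutive vertices of an affinely regular hexagon with centre $(1,-1,1)$. So $A$ is an R_0-matrix. Its edge path is $1,2,3,1,2,3$, and its degree has absolute value two.

Permuting the three indices of $A$ cyclically gives a matrix $A'$ of the same degree, for which the six rows occur in the cyclic order $2,3,1,5,6,4$.

An edge path that winds twice around a triangle has length at least six. So for every R_0-matrix of this size and degree, the six rows define six different faces of the feasible cone. Their cyclic order is then locally constant. Rows 1 and 2 are adjacent for $A$ but not for $A'$. Hence no path of $3\times3$ R_0-matrices joins $A$ to $A'$.

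We finally count the cuts in three variables. Let $c(M)$ be the least number of cuts that make $ELCP(M,b)$ unsolvable for some $b$. For a closed edge path $\gamma$ in $N$, consider the triangulated discs that have a simplicial map to $N$ whose restriction to the boundary is $\gamma$. The *filling area* $\alpha(\gamma)$ is the least number of interior vertices of such a disc. Both quantities may be infinite.

**Theorem 5.** *Let $n=3$ and let $M\in\mathcal M_0$ be strictly feasible. Suppose that exactly two rows of $M$ vanish on each extreme ray of $P_M$, and let $\gamma=(i_1,\dots,i_d)$ be the path of Proposition 2. Then*
$$\alpha(\gamma)-p\le c(M)\le\alpha(\gamma).$$

**Proof.** After changing coordinates and scaling, we may assume that the rows are $(v_i,1)$ with $v_i\in R^2$. The points $v_{i_1},\dots,v_{i_d}$ are the vertices of a convex polygon $D$, and the other $v_i$ lie in its interior. Up to scaling, the normals of cuts are exactly the vectors $(v,1)$ with $v\in\operatorname{int}D$. We label row $i$ by $i$, and each cut by its type.

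A point $x$ satisfies a system $(v_l,1)\cdot x\ge\beta_l$ exactly when the graph of the affine function $v\mapsto(v,1)\cdot x$ lies on or above all the points $(v_l,\beta_l)$. So the nonempty active sets of feasible points correspond to the upper faces of the convex hull of these points.

Suppose that $c$ cuts make the problem unsolvable. The right-hand sides for which an extended linear problem is solvable form a finite union of polyhedral cones, which is closed. We may therefore assume that the heights $\beta_l$ are generic. The upper faces then project to a triangulation of $D$ with at most $p+c$ interior vertices. By (1), the labels of each triangle form a face of $N$. Hence $\alpha(\gamma)\le p+c$.

Conversely, take a triangulated disc that realizes $\alpha(\gamma)$. Place its boundary vertices at the vertices of $D$, in order, and each interior vertex at the barycentre of its neighbours. By Tutte's theorem [18], in the form given for triangulated discs in [7], the result is a straight-line triangulation of $D$.

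We lift it by Maxwell's construction (see [15]). Prescribe that, on crossing an interior edge, the gradient changes by the normal vector that points against the direction of crossing and has the length of that edge. By the barycentre condition, these jumps sum to zero around every interior vertex. As $D$ is simply connected, they define a continuous function on $D$ that is affine on each triangle. This function is concave and has a crease along every interior edge.

Use its values at the boundary vertices as $b_{i_1},\dots,b_{i_d}$. For each interior vertex $v$, add a cut with normal $(v,1)$, with right-hand side the value at $v$, and with type the image of $v$ in $N$. Choose the remaining $b_i$ strictly below the graph, so that those rows are never active. Every nonempty active set is now a face of the triangulation, so its labels form a face of $N$. By (1), the problem has no solution. □

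**Corollary 2.** *There is a number $m$ with the following property. For integer R_0-matrices $M$ with three columns and patterns of $m$ sets, no algorithm decides whether $\omega(M)=0$. Consequently no algorithm decides whether $c(M)$ is finite, or whether two such matrices lie in one component after repetition of rows. The finite values of $c(M)$ are not bounded by any computable function of the number of rows.*

**Proof.** By the Novikov–Boone theorem [16, Chapter 12], there is a finitely presented group with unsolvable word problem. Fix a finite connected simplicial complex $N$ with this fundamental group, and let the $\phi_j$ be the complements of its $m$ maximal faces.

Given a closed edge path $i_1,\dots,i_d$ in $N$ with $d\ge3$, take the rows $(l,l^2,1)$ with labels $i_l$. For each vertex $i$ of $N$, add a copy of the sum of these $d$ rows with label $i$. Let $M$ be the resulting matrix, with the split pattern.

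A nonzero feasible point annihilates none of the added rows. Among the first $d$ rows it annihilates at most two, and these are cyclically consecutive. So $M$ is R_0 and satisfies the hypotheses of Theorem 5. By Proposition 2, $\omega(M)=0$ exactly when the given path is null-homotopic, and this is undecidable.

By Theorem 4, $\omega(M)=0$ exactly when $c(M)$ is finite. By Theorem 2, it holds exactly when $M$ is joined, after repetition, to a matrix of the same size whose feasible cone is $\{0\}$. Such an integer matrix exists because there are at least four rows.

Finally, by Theorem 5 a computable bound on the finite values of $c(M)$ would give one on the finite filling areas. We could then decide whether $\omega(M)=0$ by examining finitely many labelled discs. □

**Remark 2.** *For the matrices in this proof, $\chi(M)$ is the homology class of the path, which integer linear algebra computes. The undecidability therefore comes entirely from requiring the deformations to be linear or concave.*

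## References

[1] M. V. Bludov, *Balanced sets and homotopy invariants of covers*, arXiv:2501.05799.

[2] X. Chi, M. S. Gowda, J. Tao, *The weighted horizontal linear complementarity problem on a Euclidean Jordan algebra*, J. Global Optim. **73**(2019), 153–169.

[3] R. W. Cottle, J. S. Pang, R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[4] B. De Schutter, B. De Moor, *The extended linear complementarity problem*, Math. Program. **71**(1995), 289–325.

[5] Y. P. Fang, N. J. Huang, *A characterization of an acceptable solution of the extended nonlinear complementarity problem*, Z. Angew. Math. Mech. **84**(2004), 564–567.

[6] Y. P. Fang, N. J. Huang, *On the upper semi-continuity of the solution map to the vertical implicit homogeneous complementarity problem of type R_0*, Positivity **10**(2006), 95–104.

[7] M. S. Floater, *One-to-one piecewise linear mappings over triangulations*, Math. Comp. **72**(2003), 685–696.

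[8] P. Franek, M. Krčál, *Robust satisfiability of systems of equations*, J. ACM **62**(2015), Article 26.

[9] M. S. Gowda, *Applications of degree theory to linear complementarity problems*, Math. Oper. Res. **18**(1993), 868–879.

[10] A. Hatcher, *Algebraic Topology*, Cambridge University Press, Cambridge, 2002.

[11] R. Howe, R. Stone, *Linear complementarity and the degree of mappings*, in: *Homotopy Methods and Global Convergence*, (B. C. Eaves et al., Eds.), Plenum Press, New York, 1983.

[12] R. Hu, *The upper semi-continuity of the solution map to the extended homogeneous complementarity problem with the R_0-condition*, Math. Commun. **16**(2011), 227–234.

[13] O. R. Musin, *Homotopy invariants of covers and KKM-type lemmas*, Algebr. Geom. Topol. **16**(2016), 1799–1812.

[14] W. Oettli, N. D. Yen, *Quasicomplementarity problems of type R_0*, J. Optim. Theory Appl. **89**(1996), 467–474.

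[15] J. Richter-Gebert, *Realization Spaces of Polytopes*, Lecture Notes in Math. 1643, Springer, Berlin, 1996.

[16] J. J. Rotman, *An Introduction to the Theory of Groups*, 4th ed., Springer, New York, 1995.

[17] R. Sznajder, M. S. Gowda, *Generalizations of P_0- and P-properties; extended vertical and horizontal linear complementarity problems*, Linear Algebra Appl. **223/224**(1995), 695–715.

[18] W. T. Tutte, *How to draw a graph*, Proc. London Math. Soc. **13**(1963), 743–767.

[19] P. K. Yadav, K. Palpandi, *Generalizations of R_0 and SSM properties; extended horizontal linear complementarity problem*, arXiv:2301.01479.
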